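# Dempster's Rule Is Complete for Online Learning from Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief function theory (BFT) has recently been proposed as a foundation for online learning from expert advice (LEA), because classical algorithms for finitely many experts can be written as applications of Dempster's rule. This leaves open whether evidential reasoning can learn everything that is learnable, and whether it can do anything that probability cannot. We answer both questions positively for binary prediction. A class of experts has finite Littlestone dimension if and only if some belief function gives all its members uniformly positive plausibility and remains almost Bayesian after conditioning on any sample. From such a prior, Evidential Weighted Majority has sublinear regret, regardless of the number of experts. We determine the asymptotic regret of the best prior for every class, up to constant factors. We also show that probabilistic priors can suffer linear regret in dimension two, and that possibilistic priors can suffer an exponential dependence on the dimension.

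## 1 Introduction

In *learning from expert advice* (LEA), a learner predicts the labels of an arbitrary sequence of $T$ instances and is compared with the best expert in a class $\mathcal H$. For finite classes, Weighted Majority [14] has regret $O(\sqrt{T\ln|\mathcal H|})$. In general, a class is learnable exactly when its Littlestone dimension $d$ is finite [4, 13], and the optimal regret is then of order $\sqrt{dT}$ [1].

Weighted Majority can be read as a method of inference. It holds prior beliefs about fixed hypotheses and revises them by a fixed rule, for which the order of the evidence is irrelevant. The standard learners for general classes have no such reading, since they aggregate simulated learners whose predictions depend on the history [4, 9, 18].

Campagner, Arredondo, Ciucci and Cabitza [6] proposed *belief function theory* (BFT) [20] as an inferential foundation for LEA. They recovered Halving and Weighted Majority from Dempster's rule and introduced Evidential Weighted Majority, which predicts with a random set of experts. Its regret bound does not involve $|\mathcal H|$, but it is linear in $T$. They suggested trying other initial mass functions, and asked about the limits of the approach, infinite classes, and the role of different representations of uncertainty.

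In this article we make two main contributions. First, we prove that their foundation is *complete*: every learnable class is learned by Evidential Weighted Majority, with only the initial mass function changed. This follows from a new characterization of finite Littlestone dimension by belief functions (Theorem 3.1). We also determine the regret of the best prior for every class (Theorem 3.3). Second, we show that neither probability nor possibility theory offers the same guarantee (Theorems 3.4 and 3.5).

| Type of prior | Regret of the best such prior in dimension $d$ |
|---|---|
| Probability | can be $\Omega(T)$, already for $d=2$ |
| Possibility | can be $\Omega(\sqrt{2^dT})$, for all $T\ge16^d$ |
| Belief function | always $O\big(\sqrt{T(d\ln T+d^2\ln 2d)}\big)$ |

The last bound is larger than the minimax regret of unrestricted learners. What is new, to our knowledge, is that sublinear regret can always be obtained from a prior over ordinary functions, fixed before any instance is seen.

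The closest earlier results concern differential privacy. Littlestone classes are privately learnable [2] from polynomially many [11, 15], and indeed nearly linearly many [17], examples in $d$. Those results provide stable maps from data to hypotheses. We need a single random set from which all such outputs arise by conditioning.

Several of our tools have precedents. Lemma 3.1 is related to the irreducibility technique of [11, 15] and to Shelah's ranks (see [5]), and it uses local consistency and counting arguments from query learning [7]. Isolation by random thinning goes back to [21]. The class in Theorem 3.4 comes from [10], and the use of topology in Theorem 3.5 follows [8, 16].

## 2 Background

Let $X$ be a countable, possibly finite, set of instances, let $Y=\{0,1\}$, and let $\mathcal H\subseteq Y^X$ be a known class of at least two experts. A *sample* is a finite set $\sigma\subseteq X\times Y$. We write $\sigma\subset g$ if $g(x)=y$ for all $(x,y)\in\sigma$, and we set $F[\sigma]=\{g\in F:\sigma\subset g\}$. The sample is *realizable* if $\mathcal H[\sigma]\ne\emptyset$.

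The learner predicts $\{0\}$ or $\{1\}$, or abstains by predicting $\{0,1\}$. An error costs $1$ and an abstention costs a fixed $\alpha\in(0,1]$. Regret is the expected total loss minus $\min_{h\in\mathcal H}Err(h)$, where $Err(h)$ counts the errors of $h$. Constants in asymptotic notation depend only on $\alpha$.

A *decision tree* is a finite binary tree in which each internal node carries an instance and has two outgoing edges, labeled $0$ and $1$. We identify a node with the sample along its path. A *$k$-split* is a decision tree with $k$ internal nodes. Any $k+1$ distinct functions reach distinct leaves of some $k$-split, obtained by splitting repeatedly on a point of disagreement.

Define $d_k(\emptyset)=-1$ and $d_k(F)\ge0$ for non-empty $F$. For $j\ge0$, let $d_k(F)\ge j+1$ if some $k$-split has $d_k(F[\tau])\ge j$ at every leaf $\tau$. Then $d_k(F)$ is non-decreasing in $F$. It is non-increasing in $k$, as one sees by merging two sibling leaves. By definition,

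$$0\le d_k(F)<\infty\ \Longrightarrow\ \text{every $k$-split has a leaf $\tau$ with } d_k(F[\tau])<d_k(F).\tag{1}$$

The *Littlestone dimension* is $d=d_1(\mathcal H)$. It is the largest depth of a complete decision tree whose leaves are all realizable, and also the optimal deterministic mistake bound on realizable sequences [13].

We also use $r=\min_k d_k(\mathcal H)\le d$, a form of Shelah's $\omega$-rank [5]. We have $r=0$ exactly when $\mathcal H$ is finite. For the indicators of sets of at most $d$ points of an infinite domain, $r=d$.

We now turn to BFT. A normalized mass function is the law of a random non-empty set, whose values are its *focal sets* [19]. Dempster's rule $\oplus$ intersects independent random sets and conditions on the result being non-empty.

A *prior* is a random non-empty set $\Gamma\subseteq Y^X$ for which the events $\Gamma[\sigma]\ne\emptyset$ are measurable. The *plausibility* of a sample is $Pl(\sigma)=\Pr[\Gamma[\sigma]\ne\emptyset]$. A prior is *Bayesian* if its focal sets are singletons. It is *consonant* if they are nested, in which case it represents a possibility distribution. The *vacuous* prior $\Gamma=\mathcal H$ is consonant, and with it Algorithm 1 is Algorithm 6 of [6].

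---

**Algorithm 1** Evidential Weighted Majority with prior $\Gamma$ and rate $\eta\in(0,\infty)$

Let $m^1$ be the law of $\Gamma$. For $t=1,\dots,T$:

1. Receive $x_t$, draw a focal set $A$ from $m^t$, and predict $\{g(x_t):g\in A\}$.
2. Receive $y_t$. Let $u^t$ give mass $e^{-\eta}$ to $Y^X$ and mass $1-e^{-\eta}$ to $\{g:g(x_t)=y_t\}$.
3. Set $m^{t+1}=m^t\oplus u^t$.

---

Let $R_T(\Gamma,\eta)$ be its worst-case regret over sequences of length at most $T$.

Throughout, $s=e^{-\eta}$ and $p=1-s$. Let $S_t$ keep each of the first $t$ examples independently with probability $p$, independently of $\Gamma$. Then $m^{t+1}$ is the law of $\Gamma[S_t]$ given that it is non-empty. Put

$$Z_t=\Pr[\Gamma[S_t]\neq\emptyset],\qquad P_t(y)=\frac{\Pr[\Gamma[S_{t-1}\cup\{(x_t,y)\}]\ne\emptyset]}{Z_{t-1}}.$$

In round $t$ the algorithm errs with probability $b_t=1-P_t(y_t)$ and abstains with probability $a_t=P_t(0)+P_t(1)-1$. A focal set becomes empty exactly when the new example is kept and all its members are wrong. Hence

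$$Z_0=1,\qquad Z_t=(1-pb_t)Z_{t-1}.\tag{2}$$

We will also use $1-pv\ge s^v$ for $v\in[0,1]$, which follows from convexity.

**Example 2.1.** *Let $\mathcal H$ be the indicators of single points of $\mathbb N$. With the vacuous prior, Algorithm 1 abstains forever on fresh points labeled $0$. No probability distribution gives all experts a uniformly positive weight.*

*Now let $g_0$ be the zero function. Let $\Gamma=\{g_0\}$ with probability $1-\varepsilon$, and $\Gamma=\mathcal H\cup\{g_0\}$ otherwise. Every expert has plausibility $\varepsilon$. Yet, after conditioning on any realizable sample, the focal set is a singleton with probability at least $1-\varepsilon$.*

## 3 Methods

We first show that every learnable class has a prior like the one in Example 2.1. We then determine the regret of the best prior, and finally consider restricted types of prior.

### 3.1 Learnable Classes Have Almost Bayesian Priors

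A prior is *$\varepsilon$-Bayesian* if, for every sample $\sigma$,

$$\Pr\big[\,|\Gamma[\sigma]|\ge2\,\big]\le\varepsilon\,Pl(\sigma).$$

It *$\delta$-covers* $\mathcal H$ if $Pl(\sigma)\ge\delta$ for every realizable $\sigma$. Neither condition limits the size of the sample.

**Theorem 3.1.** *For any $\varepsilon\in(0,1)$, the class $\mathcal H$ has finite Littlestone dimension if and only if it is $\delta$-covered, for some $\delta>0$, by an $\varepsilon$-Bayesian prior. If $d<\infty$, then for every $k\ge1$ one can take*

$$\delta=\Big(\frac{\varepsilon^2}{4K}\Big)^{2d_k(\mathcal H)+1},\qquad K=k\,\big(k(2d+1)+1\big)^d .$$

The construction adds auxiliary experts and ranks them, so that few experts ever tie for first place.

**Lemma 3.1.** *Let $d<\infty$ and $D=d_k(\mathcal H)$. There are a countable class $\mathcal G\supseteq\mathcal H$ and a rank function $\rho:\mathcal G\to\{0,\dots,2D\}$ such that every non-empty $\mathcal G[\sigma]$ has at most $K$ members of maximal rank.*

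*Proof.* Let $c=k(2d+1)$. Let $\mathcal G$ consist of the functions $g$ such that every sample $\sigma\subset g$ with $|\sigma|\le c$ is realizable. Clearly $\mathcal H\subseteq\mathcal G$. Since $c\ge d+1$, a complete tree of depth $d+1$ whose leaves are realized in $\mathcal G$ would also have its leaves realized in $\mathcal H$. Thus $d_1(\mathcal G)\le d$.

Define the *cost* of a realizable sample $\sigma$ as

$$\lceil|\sigma|/k\rceil+2d_k(\mathcal H[\sigma]).$$

For $g\in\mathcal G$, let $\rho(g)$ be the least cost of a realizable $\sigma\subset g$, and let $\sigma_g$ attain it. The empty sample shows that $\rho(g)\le2D$, so $|\sigma_g|\le 2Dk\le c-k$. We claim that

$$\text{at most $k$ functions $f\in\mathcal G[\sigma_g]$ have }\rho(f)\ge\rho(g).\tag{3}$$

Otherwise, take $k+1$ such functions and a $k$-split that sends one of them to each leaf. By (1), some leaf $\tau$ has $d_k(\mathcal H[\sigma_g\cup\tau])<d_k(\mathcal H[\sigma_g])$. The function $f$ at this leaf contains $\sigma_g\cup\tau$. This sample has at most $|\sigma_g|+k\le c$ examples, so it is realizable. Its cost is at most $\rho(g)+1-2$, contradicting $\rho(f)\ge\rho(g)$.

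By (3), each sample serves as $\sigma_g$ for at most $k$ functions. Hence $\mathcal G$ is countable.

Now fix $\sigma$ and let $\mathcal M$ be the set of members of $\mathcal G[\sigma]$ of maximal rank. We show by induction on $j=d_1(F)$ that every non-empty $F\subseteq\mathcal M$ has $|F|\le k(c+1)^j$. If $j=0$, then $F$ is a singleton.

Let $j\ge1$. By (1), we can choose a label $f^*(x)$ for every $x$ so that

$$F_x=\{f\in F:f(x)\ne f^*(x)\}\quad\text{satisfies}\quad d_1(F_x)\le j-1.$$

All members of $F$ contain $\sigma$, and $F_x\ne F$ for every $x$. Hence $\sigma\subset f^*$. There are two cases.

- If $f^*\notin\mathcal G$, take an unrealizable $\tau\subset f^*$ with $|\tau|\le c$. No member of $F$ contains $\tau$.
- If $f^*\in\mathcal G$, take $\tau=\sigma_{f^*}$. As $f^*\in\mathcal G[\sigma]$, every member of $F$ has rank at least $\rho(f^*)$. By (3), at most $k$ of them contain $\tau$.

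In both cases, all but at most $k$ members of $F$ lie in some $F_x$ with $x$ occurring in $\tau$. Therefore $|F|\le k+ck(c+1)^{j-1}\le k(c+1)^j$. Taking $F=\mathcal M$ completes the proof. □

*Proof of Theorem 3.1.* Suppose $d<\infty$, and put $\gamma=\varepsilon/(2K)$ and $\beta=\varepsilon^2/(4K)$. Draw $J\in\{0,\dots,2D\}$ with $\Pr[J\le j]=\beta^{2D-j}$. Independently, let $\Theta$ contain each $g\in\mathcal G$ independently with probability $\gamma$. Let $\Gamma$ be the set

$$\Gamma_0=\{g\in\mathcal G:\rho(g)\ge J\}\cap\Theta$$

conditioned on being non-empty. Each $h\in\mathcal H$ belongs to $\Gamma_0$, and hence to $\Gamma$, with probability at least $\gamma\beta^{2D}\ge\beta^{2D+1}=\delta$.

Fix $\sigma$ with $\mathcal G[\sigma]\ne\emptyset$, since otherwise there is nothing to check. Let $j$ be the maximal rank in $\mathcal G[\sigma]$, attained on $\mathcal M$, and let $\theta=\Pr[\Theta\cap\mathcal M\ne\emptyset]\ge\gamma$. Then

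$$\Pr[\Gamma_0[\sigma]\ne\emptyset]\ge\beta^{2D-j}\theta .$$

For $\Gamma_0[\sigma]$ to have two members, either $J<j$, or $J=j$ and $|\Theta\cap\mathcal M|\ge2$. Order $\mathcal M$ and condition on its first member in $\Theta$. By Lemma 3.1, this gives $\Pr[|\Theta\cap\mathcal M|\ge2]\le\theta K\gamma$. Thus

$$\Pr\big[|\Gamma_0[\sigma]|\ge2\big]\le\beta^{2D-j}(\beta+\theta K\gamma).$$

The ratio of the second probability to the first is at most $\beta/\gamma+K\gamma=\varepsilon$. Conditioning on $\Gamma_0\neq\emptyset$ does not change it.

Conversely, an $\varepsilon$-Bayesian prior satisfies

$$Pl(\sigma\cup\{(x,0)\})+Pl(\sigma\cup\{(x,1)\})\le(1+\varepsilon)Pl(\sigma).\tag{4}$$

Summing down a complete tree of depth $n$ with realizable leaves gives $2^n\delta\le(1+\varepsilon)^n$. This bounds $n$. □

### 3.2 The Regret of the Best Prior

**Completeness** The two properties in Theorem 3.1 control abstentions and errors, respectively.

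**Theorem 3.2.** *Let $\Gamma$ be an $\varepsilon$-Bayesian prior that $e^{-\Lambda}$-covers $\mathcal H$, with $\Lambda>0$, and let $\eta=\sqrt{\Lambda/T}$. Then*

$$R_T(\Gamma,\eta)\le2\sqrt{\Lambda T}+\Lambda+\varepsilon T .$$

*In particular, if $d<\infty$ and $T\ge2$, some prior has regret at most $2\sqrt{\Lambda T}+\Lambda+1$, where*

$$\Lambda=(2d+1)\big(2\ln(2T)+d\ln(2d+2)\big).$$

*Proof.* Averaging the $\varepsilon$-Bayesian condition over $S_{t-1}$ gives $a_t\le\varepsilon$.

Consider a sequence of length $n\le T$ and an expert $h\in\mathcal H$. With probability $s^{Err(h)}$, the sample $S_n$ omits every error of $h$ and is therefore realizable. Thus $Z_n\ge s^{Err(h)}e^{-\Lambda}$, and (2) gives

$$p\sum_t b_t\le-\sum_t\ln(1-pb_t)\le\eta\,Err(h)+\Lambda.\tag{5}$$

Since $1/p\le1+1/\eta$, we obtain $\sum_tb_t\le Err(h)+\eta T+\Lambda+\Lambda/\eta$. This proves the first claim. For the second, apply Theorem 3.1 with $k=1$ and $\varepsilon=1/T$. □

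When $\alpha<1/2$, deliberate abstention permits the faster rate $O(d\ln T)$ [18]. The same prior achieves this rate for large $T$.

**Proposition 3.1.** *Let $\alpha<1/2$ and $\eta=1-2\alpha$. With a prior as in Theorem 3.2, predicting with the union of two independent focal sets gives regret at most $\Lambda/(1-2\alpha)+\varepsilon T$.*

*Proof.* The expected loss in round $t$ is at most

$$b_t^2+2\alpha b_t(1-b_t)+2\alpha a_t\le b_t-\eta b_t(1-b_t)+\varepsilon .$$

Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to $z=\eta(b_t-\xi)$ with $\xi$ Bernoulli of mean $b_t$. This gives $b_t-\eta b_t(1-b_t)\le-\ln(1-pb_t)/\eta$. Sum over $t$ and use (5). □

**Exact rates** We return to Algorithm 1 and write $R_T^*=\inf_{\Gamma,\eta}R_T(\Gamma,\eta)$. The infimum is over all priors, including those far from Bayesian.

**Theorem 3.3.** *For every class $\mathcal H$ and all $T\ge T_0(\mathcal H,\alpha)$, up to factors depending only on $\alpha$,*

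$$R^*_T\asymp\begin{cases}\sqrt{T\ln|\mathcal H|}&\text{if $\mathcal H$ is finite,}\\ \sqrt{r\,T\ln T}&\text{if $\mathcal H$ is infinite and }d<\infty,\\ T&\text{if }d=\infty.\end{cases}$$

*In the last case, every learner has linear regret.*

For the lower bounds, fix $\Gamma$ and $\eta$ and write $R=R_T(\Gamma,\eta)$. Call $P_t(y)/(P_t(0)+P_t(1))$ the *share* of label $y$, and let $v_t$ be the share of the wrong label. Since $b_t+a_t=P_t(1-y_t)\ge v_t$, the expected loss satisfies

$$b_t+\alpha a_t\ge\max\{\alpha v_t,\ v_t-a_t\}.\tag{6}$$

Observing $(x,y)$ leaves the numerator of $P(y)$ at $x$ unchanged and multiplies that of $P(1-y)$ by $s$. So, when the same example is repeated,

$$v_{t+1}=\frac{s\,v_t}{1-pv_t},\qquad 1-v_{t+1}=\frac{1-v_t}{1-pv_t}.\tag{7}$$

**Lemma 3.2.** *If $R<\alpha T/144$, then $\dfrac{\alpha}{4R}\le\eta\le\dfrac{144R}{\alpha T}$. In particular, $R\ge\alpha\sqrt T/24$.*

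*Proof.* Take an instance $x$ on which two experts disagree, and write $\pi_y=Pl(\{(x,y)\})$. By symmetry, assume $\pi_1\le\pi_0$. Repeating $(x,1)$ and using (6) and (7) gives

$$R\ge\frac\alpha2\sum_{j=0}^{T-1}s^j\ge\frac\alpha4\min\{T,1/p\}.$$

Hence $\eta\ge p\ge\alpha/(4R)$.

Next, present $x$ in every round with the less plausible label, choosing $1$ in a tie. After $n_0$ zeros and $n_1$ ones, the normalizer is at least $\max\{s^{n_1}\pi_0,\,s^{n_0}\pi_1\}$. The unnormalized probability of abstention is at most $s^{n_0+n_1}\min\{\pi_0,\pi_1\}$. So $a_t\le s^{\max\{n_0,n_1\}}$, and $\sum_ta_t\le2/p$.

On this sequence $v_t\ge1/2$ always, and every $0$ directly follows a $1$. In such a pair of rounds, the log-odds of the wrong label are $z$ and $\eta-z$ for some $z\in[0,\eta]$. The logistic function is concave on $[0,\infty)$, so the two shares sum to at least $\frac12+\frac1{1+s}\ge1+p/4$. An expert with $h(x)=1$ errs once in each pair and nowhere else. By (6),

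$$R\ge pT/8-2/p\ge pT/8-8R/\alpha .$$

Thus $p\le72R/(\alpha T)<1/2$, and $\eta\le2p$. □

Let $w=\lceil R/\alpha+\ln(2T)/\eta\rceil$, and call $w$ consecutive copies of one example a *block*. Under the hypothesis of Lemma 3.2, $w=O(R\ln 2T)$.

**Lemma 3.3.** *In a realizable sequence of length at most $T$, a block whose label initially has share $\phi$ incurs expected loss at least $\frac{\alpha}{2\eta}\ln(1/\phi)$.*

*Proof.* Index the rounds of the block from $0$, and continue the non-increasing sequence $v_0,v_1,\dots$ indefinitely by (7). The loss of the block is at most $R$. By (6), the first $w$ terms, and hence any $w$ consecutive terms, sum to at most $R/\alpha$. Using $1-pv\ge s^v$ in (7),

$$v_{j+w}\le s^{\,w-R/\alpha}v_j\le v_j/2 .$$

So $v_j\to0$, and the first $w$ terms carry at least half of $V=\sum_{j\ge0}v_j$. The second identity in (7) gives $\phi=\prod_j(1-pv_j)\ge s^V$. By (6), the loss is at least $\alpha V/2\ge\frac{\alpha}{2\eta}\ln(1/\phi)$. □

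*Proof of Theorem 3.3.* If $d=\infty$, follow a uniformly random branch of a complete depth-$T$ tree with realizable leaves. Any learner loses at least $\min\{\alpha,1/2\}$ per round in expectation.

The other two upper bounds follow from Theorem 3.2. For finite $\mathcal H$, use the uniform Bayesian prior. For infinite $\mathcal H$, use Theorem 3.1 with $\varepsilon=1/T$ and a value of $k$ for which $d_k(\mathcal H)=r$. Then $\Lambda\le9r\ln T$ once $T\ge4K$.

For the lower bounds we may assume $R\le T^{2/3}$. For large $T$, Lemma 3.2 applies and $w=O(T^{2/3}\ln T)$. Consider a decision tree of depth at most $T/w$ with $N$ leaves, all realizable. At each node, some label has share at most the fraction of that node's leaves lying on its side. Present a block with this label and descend. The logarithms in Lemma 3.3 telescope, so $R\ge\frac{\alpha}{2\eta}\ln N$. By Lemma 3.2,

$$R^2\ge\frac{\alpha^2}{288}\,T\ln N .$$

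For finite $\mathcal H$, take a tree that separates all the experts.

For infinite $\mathcal H$, let $n=\lfloor T^{1/4}\rfloor$ and $k=2^n$. A $k$-split witnessing $d_k(\mathcal H)\ge r$ has a branch with at least $n$ internal nodes. Keep only the first $n$ of them. The resulting tree has $n+1$ leaves $\tau$, and each satisfies $d_k(\mathcal H[\tau])\ge r-1$ by monotonicity. Repeating the construction at the leaves gives a tree of depth at most $rn\le T/w$ with $(n+1)^r\ge T^{r/4}$ realizable leaves. □

### 3.3 Restricted Forms of Evidential Reasoning

**Probabilistic priors** With a Bayesian prior, Algorithm 1 is Weighted Majority. The next result allows that prior to depend on $T$ and to use arbitrary functions outside $\mathcal H$.

For a prime $q\ge11$, let $\mathcal H_q$ be the indicators of the $q^2$ non-vertical lines in $\mathbb F_q^2$. Let $\mathcal H_\infty$ be the union of these classes on disjoint planes, with each expert equal to zero outside its own plane. Two positive examples determine the expert, so all these classes have $d\le2$.

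**Theorem 3.4.** *Every Bayesian prior, with any rate, has regret $\Omega\big(\min\{T,\sqrt{T\ln|\mathcal H_q|}\}\big)$ on $\mathcal H_q$, and regret at least $T/8$ on $\mathcal H_\infty$.*

*Proof.* For a line $h$, let $\mathcal D_h$ choose a uniform point of the line with probability $1/2$, and otherwise a uniform point of the plane. The point is labeled by $h$.

Fix a function $g$, and let $\mu$ and $\mu_h$ be its means on the plane and on the line. Its error under $\mathcal D_h$ is at least $\frac12(1-\mu_h+\mu-1/q)$. This is at least $1/4$ unless $\mu_h-\mu\ge1/4$.

For a uniformly random $h$, the quantity $\mu_h$ is an average of $q$ pairwise independent bits and has mean $\mu$. Chebyshev's inequality bounds the probability of the exception by $4/q$. Averaging over the prior, there is therefore a line $h$ for which the functions of error below $1/4$ have prior mass at most $4/q$.

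Draw the examples independently from $\mathcal D_h$. In round $t$, the posterior has density at most $e^{\eta(t-1)}$ with respect to the prior. As long as this is at most $q/8$, the expected loss is at least $1/8$. Hence

$$R\ge\tfrac18\min\{T,\ \ln(q/8)/\eta\}.$$

For $\mathcal H_q$, either $R\ge\alpha T/144$ or Lemma 3.2 bounds $\eta$, and the claim follows. For $\mathcal H_\infty$, let $q\to\infty$. □

The bound for $\mathcal H_q$ also covers Algorithm 4 of [6], which samples a function in proportion to its plausibility, from *any* initial mass function. The plausibility of $g$ is proportional to $\Pr[g\in\Gamma]\,s^{Err(g)}$, so that algorithm is again Weighted Majority. By Theorem 3.2, the full mass function achieves regret $O(\sqrt{T\ln T})$ on all these classes.

**Possibilistic priors** Consonant priors are inefficient already for $N$ experts with arbitrary advice. This is the class of coordinate functions on $X=\{0,1\}^N$, which has $d=\lfloor\log_2N\rfloor$.

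We use the octahedral form of Tucker's lemma [16]. Suppose each pair $(A,B)\ne(\emptyset,\emptyset)$ of disjoint subsets of $\{1,\dots,N\}$ has a label in $\{\pm1,\dots,\pm M\}$, and exchanging $A$ and $B$ negates the label. If no two pairs with $A\subseteq A'$ and $B\subseteq B'$ have labels summing to zero, then $M\ge N$.

**Theorem 3.5.** *For $N\ge2$ experts with arbitrary advice and $T\ge N^4$, every consonant prior on $Y^X$, with any rate, has regret $\Omega(\sqrt{NT})$.*

*Proof.* Order $Y^X$ by decreasing $\Pr[g\in\Gamma]$, breaking ties arbitrarily. The *leader* of a realizable sample $\sigma$ is the first function containing it. By consonance, $\Gamma[\sigma]$ contains the leader whenever it is non-empty.

Call a realizable sequence *adverse* if each example is misclassified by the leader of the preceding ones. Let $n$ be the maximal length of an adverse sequence, which is finite because $Y^X$ is. We first show that $n+1\ge N/2$.

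For a non-empty set $A$ of experts, let $\sigma_A$ consist of all examples on which every member of $A$ is right. Let $g_A$ be its leader, and let $\lambda(A)$ be the maximal length of an adverse sequence within $\sigma_A$. A longest such sequence has leader $g_A$, since otherwise it could be extended. Hence $A\subseteq A'$ implies $\lambda(A')\le\lambda(A)$, with equality only if $g_A=g_{A'}$. Put $\lambda(\emptyset)=n+1$.

If $A$ and $B$ are disjoint and non-empty, then $g_A$ and $g_B$ differ at the indicator vector of $A$. Label the pair $(A,B)$ by $\pm(1+\lambda(A)+\lambda(B))$. Take the plus sign if $B$ is empty, or if both sets are non-empty and $g_A$ precedes $g_B$. Exchanging the sets negates the label.

Two nested pairs whose labels have equal magnitude have equal values of $\lambda$ in each coordinate. They therefore have the same empty coordinates, the same leaders and the same sign. Tucker's lemma gives $2n+2\ge N$.

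We may assume $R<\alpha T/144$. Present the first $n'=\min\{n,\lfloor T/w\rfloor\}$ examples of a longest adverse sequence, each as a block. By (2), the normalizer always stays at least $s^R$. At the start of a block, the random subsample misses some earlier example altogether with probability at most $Ts^w\le s^R/2$.

So, with posterior probability at least $1/2$, the focal set contains the leader of the earlier examples, which is wrong. The correct label then has share at most $2/3$. Lemmas 3.2 and 3.3 give $R^2=\Omega(Tn')$, and also $R^2=\Omega(T)$. Thus

$$R^2=\Omega\big(T\min\{N/2,\ T/w\}\big).$$

If the minimum is $N/2$, we are done. Otherwise $R^3\ln2T=\Omega(T^2)$, so $R=\Omega(T^{5/8})$. Finally, $T^{5/8}\ge\sqrt{NT}$. □

**Computational Complexity** As noted in [6], computing the masses of a Dempster combination is #P-hard. Algorithm 1 only needs a sample from it, which the method of Karp, Luby and Madras [12] provides.

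**Proposition 3.2.** *Let $X$ be finite and let $\mathcal G$ and $\rho$ be given. For the prior of Theorem 3.1, each round of Algorithm 1 can be run exactly in $O(T|\mathcal G|^2)$ expected arithmetic operations.*

*Proof.* Write $A=\Gamma_0[S_{t-1}]$. Choose $g$ with probability proportional to $\Pr[g\in A]=\gamma\beta^{2D-\rho(g)}s^{Err(g)}$, where errors are counted up to round $t-1$. Draw $J$, $\Theta$ and $S_{t-1}$ conditionally on $g\in A$, under which they remain independent. Accept with probability $1/|A|$, and otherwise repeat.

Each outcome is proposed in proportion to its probability times $|A|$, so the accepted set has law $m^t$. A trial costs $O(T|\mathcal G|)$ and succeeds with probability at least $1/|\mathcal G|$. □

We make no claim that $\mathcal G$ and $\rho$ can be computed efficiently.

## 4 Discussion and Interpretation

The prior of Theorem 3.1 is itself a Dempster combination of two sources. One is the possibility distribution $\beta^{2D-\rho(g)}$, which leaves only boundedly many leading candidates after any sample. The other is a random thinning, which chooses among those candidates almost as a probability would. Theorems 3.4 and 3.5 show that neither a probability nor a possibility distribution can replace this combination.

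Very little non-additivity is needed. In Theorem 3.2, the non-singleton focal sets never carry more than $1/T$ of the posterior mass, and the learner abstains at most once in expectation. That small mass keeps infinitely many experts plausible at once, because it does not have to be divided among them.

The auxiliary experts cannot be omitted from Theorem 3.1. Consider the indicators of single points in a domain of size $2^n$, for which $d=1$. Every subset of $\mathcal H$ has the form $\mathcal H[\sigma]$. If $\Gamma\subseteq\mathcal H$ is $\varepsilon$-Bayesian, the argument for (4) applies to any bipartition of any subset. Halving $n$ times yields an expert of plausibility at most $((1+\varepsilon)/2)^n$.

There is also a direct link with privacy. Let the prior be $\varepsilon$-Bayesian, with current normalizer $Z$. After one more example, any family of focal sets retains at least a fraction $s$ of its unnormalized mass and gains at most $\varepsilon Z$. The normalizer is multiplied by a factor in $[s,1]$. One draw from the posterior is therefore $(\eta,e^\eta\varepsilon)$-differentially private under addition or removal of an example, and Bayesian priors give pure privacy. The gap between Theorems 3.2 and 3.4 thus parallels the known gap between approximate and pure private learning [2, 3, 10].

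## 5 Conclusion

We have shown that a binary class is online learnable exactly when Dempster's rule learns it from a suitable prior, which may depend on the horizon. We determined the asymptotic regret of the best prior for every class, and separated belief functions from both probabilities and possibility distributions.

Three questions remain: 1) We have not shown that the term $d^2\ln d$ in Theorem 3.2 is necessary. It affects the rate only when $\ln T$ is smaller than about $d\ln d$. 2) Consonant priors can be exponentially inefficient, but we do not know whether they fail altogether on some learnable class. 3) It is natural to ask which real-valued and convex problems admit a similar representation.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

[2] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran. Private and online learnability are equivalent. *Journal of the ACM*, 69(4), 2022.

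[3] A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of pure private learners. *Journal of Machine Learning Research*, 20, 2019.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[5] S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 86(1), 2021.

[6] A. Campagner, F. Arredondo, D. Ciucci, and F. Cabitza. An evidence-theoretic framework for online learning from expert advice. In *ECAI*, 2025. doi:10.3233/FAIA251422.

[7] H. Chase and J. Freitag. Bounds in query learning. In *COLT*, 2020.

[8] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. In *STOC*, 2024.

[9] Z. Chase and I. Mehalel. Optimal randomized proper online learning. *arXiv:2609.21445*, 2026.

[10] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014.

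[11] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

[12] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3), 1989.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[14] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[15] X. Lyu. Private learning of Littlestone classes, revisited. *arXiv:2510.00076*, 2025.

[16] J. Matoušek. A combinatorial proof of Kneser's conjecture. *Combinatorica*, 24(1), 2004.

[17] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. *arXiv:2610.23160*, 2026.

[18] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. In *COLT*, 2020.

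[19] H. T. Nguyen. On random sets and belief functions. *Journal of Mathematical Analysis and Applications*, 65(3), 1978.

[20] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[21] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
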